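# An Inertial Algorithm for Split Equality Problems with Intermittently Used Constraints, and Its Exact Gap Threshold for Regular Anchor Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mewomo, Ogwo and Alakoya proposed an inertial Tseng method, with anchor weights $\alpha_n$, for the minimum-norm solution of a split equality problem with seven constraints: a linear coupling, two equilibrium problems, two pseudomonotone variational inequalities and two fixed point problems for nonexpansive semigroups. Their method processes all seven constraints in every iteration. We let each iteration process an arbitrary subset, provided that every constraint is used in one of the iterations $n,\dots,n+g_n-1$, where $\{g_n\}$ is nondecreasing. Under their hypotheses on the data, with a step size safeguard and mild restrictions on the coupling steps and averaging times, we prove strong convergence when $\alpha_ng_n^2\to0$. If $1/\alpha_n$ has bounded increments, convergence holds for all such problems and schedules if and only if $\sup_n\alpha_ng_n^2<\infty$. The construction that proves necessity also gives seven closed convex cones in Hilbert space for which a sequence of successive projections does not converge weakly.

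**Keywords** Split equality problems · Equilibrium problem · Variational inequalities · Nonexpansive semigroup · Intermittent control · Unrestricted products

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25 · 49J40

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For an operator $A:H\to H$, the *variational inequality problem* asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\qquad\text{for all }y\in C.$$
Its solutions form the set $VI(C,A)$.

**Definition 1.1** The operator $A$ is

(i) *firmly nonexpansive* if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y$;

(ii) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;

(iii) *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ always implies $\langle Ax,x-y\rangle\ge0$.

Tseng's method [20] treats this problem with one projection per step. It replaces $y$ by $u-\lambda(Au-Ay)$, where $u=P_C(y-\lambda Ay)$.

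The *equilibrium problem* [4] for $\Phi:C\times C\to\mathbb R$ asks for $x\in C$ with $\Phi(x,y)\ge0$ for all $y\in C$. Its solution set is $EP(\Phi)$. A *nonexpansive semigroup* $\mathcal T=\{T(s):s\ge0\}$ consists of nonexpansive self-maps of $H$ with continuous orbits, $T(0)=I$ and $T(s+t)=T(s)T(t)$. Its common fixed points form the set $F(\mathcal T)$.

A *split equality problem* [16] links two unknowns through bounded linear operators $\mathcal F_\nu:\mathcal H_\nu\to\mathcal H_3$, $\nu=1,2$. We seek the point of least norm in
$$\Gamma=\{(y_1,y_2):\ y_\nu\in EP(\Phi_\nu)\cap VI(C_\nu,A_\nu)\cap F(\mathcal T_\nu)\ \ (\nu=1,2),\ \ \mathcal F_1y_1=\mathcal F_2y_2\}.$$
Latif and Eslamian [12] studied this set for monotone Lipschitz operators and uniformly asymptotically regular semigroups. Mewomo, Ogwo and Alakoya [15, Theorem 4.6] considered uniformly continuous pseudomonotone operators and general nonexpansive semigroups. Their method combines Tseng's step, inertia and Halpern's anchoring [10] with weights $\alpha_n$.

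Both methods process all seven constraints in every iteration, although the costs can be very different. A semigroup step needs an integral along an orbit, and the coupling step needs an exchange of data between the two components. This raises the question of how long a constraint may be left out.

The strong convergence theorems known to us for such methods use bounded gaps. Examples are Bauschke's cyclic anchored iteration [2] and the block-iterative method of Combettes and Eckstein [7]. Sulaver [18] recently allowed the parameters of an anchored split method to vanish at controlled rates, with exceptions on a set of iterations of finite total anchor weight. Growing gaps occur in Tseng's quasi-cyclic products [19], which have no anchor and are studied in the weak topology.

With no restriction on the order, products of projections onto finitely many closed subspaces converge weakly, by the theorem of Amemiya and Ando [1]. Bruck [6] and Dye and Reich [9] obtained partial extensions to convex sets, including the case of three sets. Borodin and Kopecká [5] record the general convex case as open.

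**Definition 1.2** Let $I_n\subset\{1,\dots,7\}$ be the possibly empty set of constraints used in iteration $n$. A nondecreasing sequence $\{g_n\}$ of positive integers is a *gap bound* for the schedule $\{I_n\}$ if
$$I_n\cup\dots\cup I_{n+g_n-1}=\{1,\dots,7\}\qquad\text{for all }n\ge1.$$
A sequence $\{\alpha_n\}\subset(0,1)$ tending to zero is *regular* if $\sup_n|\alpha_{n+1}^{-1}-\alpha_n^{-1}|<\infty$.

The usual weights $\alpha_n=(n+1)^{-\varrho}$, $0<\varrho\le1$, are regular. The setting of [15] is $g_n=1$. For Algorithm 3.2 under Assumption 3.1, we prove the following.

(i) The iterates converge strongly to $P_\Gamma0$ if $\alpha_ng_n^2\to0$. For regular weights, $\sup_n\alpha_ng_n^2<\infty$ suffices (Theorem 4.5). Thus, with $\alpha_n=1/(n+1)$, an expensive constraint need only be used $O(\sqrt n)$ times in the first $n$ iterations.

(ii) For regular weights this condition is exact. If it fails, some problem and some schedule with gap bound $\{g_n\}$ give iterates that do not converge to $P_\Gamma0$, even weakly (Theorem 5.2).

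(iii) In finite dimensions, with Lipschitz operators, the weaker condition $\alpha_ng_n\to0$ suffices (Proposition 4.6).

The construction behind (ii) also answers the question recorded in [5] in the negative, with seven cones (Theorem 5.5). We are not aware of an earlier counterexample.

The case $\alpha_ng_n^2\to0$ rests on the Cauchy–Schwarz argument familiar from quasi-cyclic methods [19]. The main new points are convergence at the critical order and the converse.

Section 2 collects the tools and Section 3 states the method. Section 4 proves convergence, Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto $C$.

**Assumption 2.1** The bifunction $\Phi:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

1. $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$;
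2. $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
3. $\Phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** *The following facts are standard.*

(a) [8] *Under Assumption 2.1, for $r>0$ and $x\in H$ there is exactly one $z=U_r^\Phi x\in C$ with $r\Phi(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The map $U^\Phi_r$ is firmly nonexpansive, with fixed point set $EP(\Phi)$.*

(b) (Minty's lemma; see [15, Lemma 2.6]) *If $A$ is continuous and pseudomonotone, then $VI(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\text{ for all }y\in C\}$.*

(c) [3, Chapter 4] *The fixed point set of a nonexpansive map $T:H\to H$ is closed and convex. It contains $y$ whenever $y_k\rightharpoonup y$ and $Ty_k-y_k\to0$.*

**Lemma 2.3** *Let $G\subset H\times H$ be nonempty, with $\langle v-v',y-y'\rangle\ge0$ for all $(y,v),(y',v')\in G$. Then there is a firmly nonexpansive $B:H\to H$ with $B(y+v)=v$ for all $(y,v)\in G$. In particular,*
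$$\langle B\xi-v,\ \xi-B\xi-y\rangle\ge0\qquad(\xi\in H,\ (y,v)\in G).\tag{2.1}$$

*Proof* The map $y+v\mapsto v-y$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [21], it has a nonexpansive extension $Q:H\to H$. Take $B=(I+Q)/2$. □

The next lemma is a weighted form of Maingé's record-time argument [13].

**Lemma 2.4** *Let $a_n,R_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and*
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\chi_n-R_n .$$
*Put $\pi_{j,n}=\prod_{l=j+1}^n(1-\alpha_l)$. If $0<\varepsilon<\limsup a_n$, then infinitely many $n$ satisfy*
$$\sum_{j=m}^n\pi_{j,n}R_j<\sum_{j=m}^n\pi_{j,n}\alpha_j(\chi_j-\varepsilon)\qquad\text{for all }1\le m\le n.\tag{2.2}$$

*Proof* Since $\pi_{0,n}\to0$, the sequence $(a_n-\varepsilon)/\pi_{0,n-1}$ is unbounded above. For infinitely many $n$, its term of index $n+1$ therefore exceeds all earlier terms. This means that $a_{n+1}-\varepsilon>\pi_{m-1,n}(a_m-\varepsilon)$ for all $m\le n$. Iterating the hypothesis gives
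$$a_{n+1}-\varepsilon\le\pi_{m-1,n}(a_m-\varepsilon)+\sum_{j=m}^n\pi_{j,n}\big(\alpha_j(\chi_j-\varepsilon)-R_j\big),$$
and (2.2) follows. □

## 3 Proposed Method

Put $\mathcal H=\mathcal H_1\times\mathcal H_2$ and $\mathcal F(y_1,y_2)=\mathcal F_1y_1-\mathcal F_2y_2$. Let $K_1=\ker\mathcal F$. Let $K_2,K_3,K_4$ consist of the points of $\mathcal H$ whose first component lies in $EP(\Phi_1)$, $VI(C_1,A_1)$, $F(\mathcal T_1)$, respectively. Define $K_5,K_6,K_7$ in the same way for the second component. Then $\Gamma=\bigcap_iK_i$.

**Assumption 3.1** For $\nu=1,2$:

(a) $C_\nu\subset\mathcal H_\nu$ is nonempty, closed and convex, $\mathcal F_\nu$ is bounded and linear, $\Phi_\nu$ satisfies Assumption 2.1 on $C_\nu$, and $\mathcal T_\nu$ is a nonexpansive semigroup on $\mathcal H_\nu$.

(b) $A_\nu:\mathcal H_\nu\to\mathcal H_\nu$ is pseudomonotone and uniformly continuous on bounded sets.

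(c) If $y_k\in C_\nu$, $y_k\rightharpoonup y$ and $A_\nu y_k\to0$, then $y\in VI(C_\nu,A_\nu)$.

(d) $\Gamma\ne\emptyset$.

(e) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0\le\epsilon_n=o(\alpha_n)$.

(f) For some $\kappa\in(0,1)$ with $\kappa\|\mathcal F\|^2\le1$, we have $\kappa\le\beta_n\le1-\kappa$, $r_n\ge\kappa$ and $t_n\ge\kappa$. Also $0<\mu<\bar\mu<1$, $\lambda_1>0$, $\sigma_n\ge0$ and $\sum\sigma_n<\infty$.

The parameters $\beta_n,r_n,t_n,\mu,\lambda_n,\sigma_n$ may differ between the two components. We omit the index $\nu$ when dealing with one component, and we write $\bar\alpha_n=\sup_{j\ge n}\alpha_j$. By Lemma 2.2, every $K_i$ is closed and convex.

**Algorithm 3.2** Choose $x_0,x_1\in\mathcal H$. For $n\ge1$ do the following.

**Step 1.** For $\nu=1,2$, choose $\theta_{n,\nu}\ge0$ with $\theta_{n,\nu}\|x_{n,\nu}-x_{n-1,\nu}\|\le\epsilon_n$, and put
$$w_{n,\nu}=(1-\alpha_n)\big(x_{n,\nu}+\theta_{n,\nu}(x_{n,\nu}-x_{n-1,\nu})\big).$$

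**Step 2.** Put $w_n^0=w_n$. For $i=1,\dots,7$, obtain $w_n^i$ from $w_n^{i-1}$ by operation $i$ if $i\in I_n$, and put $w_n^i=w_n^{i-1}$ otherwise. Set $x_{n+1}=w_n^7$.

The operations are listed below. Operations 2–4 change only the first component, and operations 5–7 only the second. That component is denoted by $y$.

*Operation 1.* If $\mathcal Fw=0$, put $w^+=w$. Otherwise put
$$w^+=w-\eta_n\mathcal F^*\mathcal Fw,\qquad\text{where}\quad\kappa\le\eta_n\le(2-\kappa)\frac{\|\mathcal Fw\|^2}{\|\mathcal F^*\mathcal Fw\|^2}.\tag{3.1}$$

*Operations 2 and 5.* Put $y^+=U^\Phi_{r_n}y$.

*Operations 3 and 6.* Put $\gamma_n=\max\{\lambda_n,\bar\alpha_n^{1/5}\}$ and $u=P_C(y-\gamma_nAy)$. If
$$\gamma_n\|Au-Ay\|\le\bar\mu\|u-y\|,\tag{3.2}$$
put $y^+=u-\gamma_n(Au-Ay)$. Otherwise put $y^+=y$. In both cases put
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|u-y\|}{\|Au-Ay\|},\ \lambda_n+\sigma_n\Big\},$$
where the quotient is $+\infty$ if $Au=Ay$. If the operation is not used in iteration $n$, put $\lambda_{n+1}=\lambda_n$.

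*Operations 4 and 7.* Put $y^+=(1-\beta_n)y+\dfrac{\beta_n}{t_n}\displaystyle\int_0^{t_n}T(s)y\,ds$.

**Remark 3.3** Conditions (a)–(d) follow from the hypotheses of [15]. In particular, (c) follows from the condition $\|Ay\|\le\liminf\|Ay_k\|$ imposed there. It holds automatically for monotone $A$, by Lemma 2.2(b).

**Remark 3.4** When every $I_n$ is full, the method is that of [15], apart from three points.

1. The lower bound on $\gamma_n$ and the test (3.2) are added. The proof that $\lim\lambda_n>0$ in [15, Lemma 4.1] needs the numbers $\|u-y\|$ to be bounded away from zero, so we do not use that lemma. The limit exists because $0<\lambda_{n+1}\le\lambda_n+\sigma_n$. If it is positive, as it is for Lipschitz $A$, then eventually $\gamma_n=\lambda_n$ and $\mu\lambda_n/\lambda_{n+1}\le\bar\mu$. Then (3.2) holds, and both safeguards are inactive. No linesearch is used.

2. We assume $t_n\ge\kappa$, whereas [15] states no lower bound. Some restriction is needed. Take $T(s)y=1+e^{-s}(y-1)$ on $\mathbb R$, $t_n=\alpha_n^2$, and all other constraints trivial. That component satisfies $x_{n+1}=(1-\alpha_n)x_n+o(\alpha_n)$, so it tends to $0\notin F(\mathcal T)$.

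3. Every bounded sequence $\{\eta_n\}$ allowed in [15] satisfies (3.1) for small $\kappa$. So does the choice $\eta_n=\|\mathcal Fw\|^2/\|\mathcal F^*\mathcal Fw\|^2$, which needs no operator norm.

## 4 Convergence Analysis

Throughout this section Assumption 3.1 holds, $\{x_n\}$ is generated by Algorithm 3.2, and
$$p=P_\Gamma0,\qquad R_n=\|w_n-p\|^2-\|x_{n+1}-p\|^2 .$$

**Lemma 4.1** *There is $c_0>0$, depending only on $\kappa$ and $\bar\mu$, with the following property. Let operation $i$ send $w$ to $w^+$, let $z\in K_i$, and put $L=\|w-z\|^2-\|w^+-z\|^2$. Then $L\ge c_0\|w^+-w\|^2$. Moreover:*

- *$L\ge c_0\|\mathcal Fw\|^2$ if $i=1$;*
- *$L\ge c_0\|u-y\|^2$ if $i\in\{3,6\}$ and (3.2) holds;*
- *$L\ge c_0t_n^{-1}\int_0^{t_n}\|T(s)y-y\|^2ds$ if $i\in\{4,7\}$.*

*Proof* Let $i=1$ and $\mathcal Fw\neq0$. By (3.1),
$$L=\eta_n\big(2\|\mathcal Fw\|^2-\eta_n\|\mathcal F^*\mathcal Fw\|^2\big)\ge\kappa\eta_n\|\mathcal Fw\|^2,\qquad\|w^+-w\|^2\le2\eta_n\|\mathcal Fw\|^2 .$$
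For $i\in\{2,5\}$, use firm nonexpansiveness. In the remaining cases, $z$ also denotes the relevant component of $z$.

Let $i\in\{3,6\}$. We may assume (3.2). The projection gives $\langle u-y+\gamma_nAy,u-z\rangle\le0$, and Lemma 2.2(b) gives $\langle Au,u-z\rangle\ge0$. Hence
$$\begin{aligned}\|y^+-z\|^2={}&\|y-z\|^2-\|u-y\|^2+\gamma_n^2\|Au-Ay\|^2\\&+2\langle u-y+\gamma_nAy,u-z\rangle-2\gamma_n\langle Au,u-z\rangle\\ \le{}&\|y-z\|^2-(1-\bar\mu^2)\|u-y\|^2 .\end{aligned}$$
Also $\|y^+-y\|\le2\|u-y\|$.

For $i\in\{4,7\}$, Jensen's inequality gives
$$\|y^+-z\|^2\le\frac1{t_n}\int_0^{t_n}\|(1-\beta_n)y+\beta_nT(s)y-z\|^2ds\le\|y-z\|^2-\frac{\kappa^2}{t_n}\int_0^{t_n}\|T(s)y-y\|^2ds,$$
and also $\|y^+-y\|^2\le t_n^{-1}\int_0^{t_n}\|T(s)y-y\|^2ds$. □

**Lemma 4.2** *We have $R_n\ge0$ and*
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\chi_n-R_n,\qquad\chi_n=-2\langle p,x_n-p\rangle+o(1).\tag{4.1}$$
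*There is $M>0$ such that, for all $n$,*
$$\|x_n-p\|\le M,\quad|\chi_n|\le M,\quad\|w_n-x_n\|\le M\alpha_n,\quad\sum_{i=1}^7\|w_n^i-w_n^{i-1}\|\le M\sqrt{R_n}.\tag{4.2}$$

*Proof* Lemma 4.1 gives $R_n\ge c_0\sum_i\|w_n^i-w_n^{i-1}\|^2$. By Step 1, $w_n=(1-\alpha_n)x_n+\alpha_n\zeta_n$ with $\zeta_n\to0$. Thus
$$\|x_{n+1}-p\|\le(1-\alpha_n)\|x_n-p\|+\alpha_n\|\zeta_n-p\|,$$
so $\{x_n\}$ is bounded. Finally,
$$\|w_n-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle\zeta_n-p,w_n-p\rangle .$$
All assertions follow with $\chi_n=2\langle\zeta_n-p,w_n-p\rangle$. □

**Lemma 4.3** *Let $j_k\to\infty$, $i\in I_{j_k}$, $x_{j_k}\rightharpoonup z$ and $R_{j_k}=O(\bar\alpha_{j_k}^{1/2})$. Then $z\in K_i$. If $A_1,A_2$ are Lipschitz, the last hypothesis can be replaced by $R_{j_k}\to0$.*

*Proof* By (4.2), the input and output of operation $i$ in iteration $j_k$ both tend weakly to $z$. The quantity $L$ of Lemma 4.1, taken at $p$, is at most $R_{j_k}$. For $i=1$ this gives $\mathcal Fz=0$. In the other cases, let $y_k$ be the relevant input component and $\bar y$ its weak limit.

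*Equilibrium problems.* We have $y_k^+-y_k\to0$ and $\bar y\in C$. For $v\in C$, monotonicity gives
$$\Phi(v,y_k^+)\le r_{j_k}^{-1}\langle v-y_k^+,y_k^+-y_k\rangle\to0,$$
so $\Phi(v,\bar y)\le0$. With $v_t=tv+(1-t)\bar y$, it follows that $0=\Phi(v_t,v_t)\le t\Phi(v_t,v)$. Dividing by $t$ and letting $t\downarrow0$ gives $\Phi(\bar y,v)\ge0$.

*Semigroups.* Put $D_k(s)=\|T(s)y_k-y_k\|$ and $t=t_{j_k}$. Nonexpansiveness gives $D_k(h)\le D_k(s)+D_k(s+h)$. For $h\le\kappa/2$, averaging over $s\in[0,t/2]$ gives
$$D_k(h)\le\frac4t\int_0^tD_k(s)\,ds\to0 .$$
By Lemma 2.2(c), $T(h)\bar y=\bar y$ for these $h$, and hence for all $h\ge0$.

*Variational inequalities.* Write $\gamma=\gamma_{j_k}$, and let $u_k$ be the projected point. The step sizes are bounded and $A$ is bounded on bounded sets, so $\{u_k\}$ is bounded. We claim that $\|u_k-y_k\|/\gamma\to0$.

Along the indices where (3.2) holds, this quotient is at most $(R_{j_k}/c_0)^{1/2}/\gamma$. It tends to zero because $\gamma\ge\bar\alpha_{j_k}^{1/5}$, or because $\inf\gamma_n>0$ in the Lipschitz case. If (3.2) fails infinitely often, then $\gamma_n\to0$ by Remark 3.4. Along those indices,
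$$\|u_k-y_k\|<\gamma\|Au_k-Ay_k\|/\bar\mu\to0 .$$
Uniform continuity gives $Au_k-Ay_k\to0$ there, and the same inequality proves the claim.

Consequently $u_k\rightharpoonup\bar y\in C$ and $Au_k-Ay_k\to0$. The projection inequality yields
$$\liminf_k\langle Au_k,v-u_k\rangle\ge0\qquad(v\in C).$$
If $\liminf\|Au_k\|=0$, apply Assumption 3.1(c). Otherwise fix $v\in C$ and, for large $k$, put
$$v_k=v+\max\{0,-\langle Au_k,v-u_k\rangle\}\,\frac{Au_k}{\|Au_k\|^2}.$$
Then $v_k\to v$ and $\langle Au_k,v_k-u_k\rangle\ge0$. Pseudomonotonicity gives $\langle Av_k,v_k-u_k\rangle\ge0$, so $\langle Av,v-\bar y\rangle\ge0$. Lemma 2.2(b) completes the proof. □

At the critical order, the iterates may travel a distance of order one between two uses of a constraint. We shall pass to a weak limit curve, and the next lemma shows that this curve oscillates little on average.

**Lemma 4.4** *Let $Z_1,\dots,Z_7\subset\mathcal H$ be nonempty and let $E_1,\dots,E_7\subset[0,\infty)$ be closed. Let $q:[0,\infty)\to\mathcal H$ be 1-Lipschitz, with $\|q\|\le M$ and $q(E_i)\subset Z_i$. Suppose that, for all $s<t$,*
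$$\langle q(t)-q(s),q(s)\rangle\ge-(t-s)\max\{\operatorname{dist}(q(s),Z_i):E_i\cap[s,t]\ne\emptyset\},\tag{4.3}$$
*where $\max\emptyset=0$. If $W_1,\dots,W_T\subset[0,\Lambda]$ are intervals with disjoint interiors and $0<\delta<1$, then*
$$\sum_{l=1}^T\operatorname{diam}q(W_l)\le2\delta T+\sqrt{2\delta}\,(\Lambda+1)+M\delta^{-4}\sqrt{\Lambda+1}.$$

*Proof* Put $N(t)=\|q(t)\|^2$ and $\rho_i(s)=\inf\{h\ge0:s+h\in E_i\}$. Then $\operatorname{dist}(q(s),Z_i)\le\rho_i(s)$, so (4.3) gives
$$\|q(s+h)-q(s)\|^2\le N(s+h)-N(s)+2h\max\{\rho_i(s):\rho_i(s)\le h\}.\tag{4.4}$$
In particular, $N(s+h)-N(s)\ge-2h^2$. Summing over finer and finer partitions shows that $N$ is nondecreasing.

For each $s$, one of the eight numbers $h\in\{\delta,\delta^2,\dots,\delta^8\}$ has the property that $(\delta h,h]$ contains none of the seven numbers $\rho_i(s)$. Start at $s_0=0$ and put $s_{j+1}=s_j+h_j$, where $h_j$ is such a number for $s_j$. Stop after passing $\Lambda$. There are at most $(\Lambda+1)\delta^{-8}$ steps, and (4.4) gives
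$$\|q(s_{j+1})-q(s_j)\|\le\sqrt{N(s_{j+1})-N(s_j)}+\sqrt{2\delta}\,h_j .$$
By the Cauchy–Schwarz inequality, these increments add up to at most $M\delta^{-4}\sqrt{\Lambda+1}+\sqrt{2\delta}(\Lambda+1)$. Finally, $\operatorname{diam}q(W_l)$ is at most $2\delta$ plus the sum of the increments with $[s_j,s_{j+1}]\subset W_l$. □

We can now prove the convergence theorem.

**Theorem 4.5** *Let Assumption 3.1 hold, and let $\{x_n\}$ be generated by Algorithm 3.2 with a schedule that has gap bound $\{g_n\}$. Suppose that either*

(i) *$\alpha_ng_n^2\to0$, or*

(ii) *$\{\alpha_n\}$ is regular and $\sup_n\alpha_ng_n^2<\infty$.*

*Then $x_n\to P_\Gamma0$.*

*Proof* Suppose not. Lemma 2.4 and (4.1) give $\varepsilon>0$ and indices $n_k\to\infty$ satisfying (2.2). We write $n=n_k$ and take all limits as $k\to\infty$. Since $\pi_{j,n}\ge1-\sum_{l=j+1}^n\alpha_l$, inequality (2.2) implies
$$\chi_n>\varepsilon,\qquad\text{and}\qquad\sum_{j=m}^nR_j\le2M\sum_{j=m}^n\alpha_j\quad\text{whenever}\quad\sum_{j=m}^n\alpha_j\le\tfrac12.\tag{4.5}$$
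Recall that $\langle p,z-p\rangle\ge0$ for $z\in\Gamma$. By (4.1) and (4.5), no weak cluster point of $\{x_{n_k}\}$ lies in $\Gamma$.

*Case (i).* Let $m$ be the largest index such that the iterations $m,\dots,n$ use all the constraints. Then $n-m<g_{m+1}$, so $m\to\infty$. For $m\le j\le n$,
$$\sum_{l=j}^n\alpha_l\le\alpha_j+\sup_{l>j}\alpha_lg_l=O(\bar\alpha_j^{1/2}).\tag{4.6}$$
Hence $R_j=O(\bar\alpha_j^{1/2})$ uniformly in this range. Moreover,
$$\Big(\sum_{j=m+1}^n\sqrt{R_j}\Big)^2\le2M(n-m)\sum_{j=m+1}^n\alpha_j\le2M\sup_{j>m}\alpha_jg_j^2\to0 .$$
By (4.2), the diameter of $\{x_m,\dots,x_n\}$ tends to zero. Lemma 4.3 now places every weak cluster point of $\{x_{n_k}\}$ in $\Gamma$, a contradiction.

*Case (ii).* Put $Z_i=K_i-p$. There is a constant $M_1$ such that
$$-2\langle p,z\rangle\le\frac\varepsilon2+M_1\max_i\operatorname{dist}(z,Z_i)\qquad(\|z\|\le M).\tag{4.7}$$
Indeed, otherwise weak compactness would give $z\in\bigcap_iZ_i=\Gamma-p$ with $-2\langle p,z\rangle\ge\varepsilon/2$.

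Choose $G$ with $g_j\le G\alpha_j^{-1/2}$ for all $j$. Fix an integer $T\ge1$ and put
$$\alpha=\alpha_n,\qquad g=\lceil2G\alpha^{-1/2}\rceil,\qquad m=n-Tg+1 .$$
Regularity gives $g=O(\sqrt n)$, so $m\to\infty$. It also gives $\alpha_j/\alpha\to1$ uniformly for $m\le j\le n$. Divide these indices into $T$ consecutive windows of length $g$. For large $k$, each window uses all the constraints. By (4.5),
$$\sum_{j=m}^n\alpha_j\le2Tg\alpha,\qquad\sum_{j=m}^nR_j\le4MTg\alpha=O(\alpha^{1/2}).\tag{4.8}$$

Define
$$\ell_j=\frac1g+\|w_j-x_j\|+\sum_i\|w_j^i-w_j^{i-1}\|,\qquad\tau_j=\sum_{l=m}^{j-1}\ell_l .$$
By (4.2) and (4.8), $\max_{m\le j\le n}\ell_j\to0$ and
$$\tau_{n+1}\le T+2MTg\alpha+2M^{3/2}Tg\sqrt\alpha\le M_2T,$$
where $M_2$ does not depend on $T$. Let $X_k$ be the piecewise linear curve with $X_k(\tau_j)=x_j-p$ for $m\le j\le n+1$, constant after $\tau_{n+1}$. It is 1-Lipschitz.

By a diagonal argument and compactness, we may pass to a subsequence with three properties:

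- $X_k(t)\rightharpoonup q(t)$ for every $t\ge0$;
- the endpoints of the $T$ windows converge on the $\tau$-scale, giving intervals $W_1,\dots,W_T\subset[0,M_2T]$;
- each set $\{\tau_j:m\le j\le n,\ i\in I_j\}$ converges in the Hausdorff metric to a compact set $E_i$.

The curve $q$ is 1-Lipschitz, $\|q\|\le M$, and $X_k(t_k)\rightharpoonup q(t)$ whenever $t_k\to t$. Each $E_i$ meets each $W_l$. Lemma 4.3 and (4.8) give $q(E_i)\subset Z_i$.

We next verify (4.3). Fix $s<t$ and put $z_i=P_{Z_i}q(s)$. An operation $w\mapsto w^+$ with index $i$ does not increase the distance to $p+z_i$. Therefore
$$\langle w^+-w,q(s)\rangle\ge-\tfrac12\big(\|w-p\|^2-\|w^+-p\|^2\big)-\|w^+-w\|\operatorname{dist}(q(s),Z_i).$$
Sum this over all operations in the iterations $j$ with $[\tau_j,\tau_{j+1}]\subset[s,t]$. For large $k$, only indices $i$ with $E_i\cap[s,t]\ne\emptyset$ occur. The lengths $\|w^+-w\|$ add up to at most $t-s$. By (4.8), the terms in parentheses add up to $o(1)$, and so do the norms $\|w_j-x_j\|$. Letting $k\to\infty$ gives (4.3).

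Finally, divide (2.2) by $Tg\alpha$. Since $\pi_{j,n}\alpha_j/\alpha\to1$ uniformly,
$$\varepsilon\le\liminf_k\frac1{Tg}\sum_{j=m}^n\chi_j .$$
The functions $\langle p,X_k\rangle$ converge to $\langle p,q\rangle$ uniformly on $[0,M_2T]$. For $t\in W_l$ and every $i$, we have $\operatorname{dist}(q(t),Z_i)\le\operatorname{diam}q(W_l)$. Hence (4.1), (4.7) and Lemma 4.4 yield
$$\frac\varepsilon2\le\frac{M_1}T\sum_{l=1}^T\operatorname{diam}q(W_l)\le M_1\Big(2\delta+\sqrt{2\delta}\,(M_2+1)+M\delta^{-4}\sqrt{\frac{M_2+1}T}\Big).$$
This is false if $\delta$ is chosen small and then $T$ large. □

**Proposition 4.6** *Under Assumption 3.1, let $\mathcal H$ be finite-dimensional and let $A_1,A_2$ be Lipschitz. If the schedule has a gap bound with $\alpha_ng_n\to0$, then $x_n\to P_\Gamma0$.*

*Proof* We use the usual argument for unrestricted products; compare [6, 9]. Suppose that the conclusion fails, and take $n=n_k$ and $m$ as in Case (i). The inequality in (4.6), together with (4.5), gives $\sum_{j=m}^n(\alpha_j+R_j)\to0$. We may assume that $x_m\to z$.

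If $z\notin\Gamma$, consider the first operation in the iterations $m,\dots,n$ whose set $K_i$ does not contain $z$. Let it occur in iteration $j_k$, with $i$ fixed along a subsequence. The preceding operations do not increase the distance to $z$, and Step 1 contributes a total displacement of $o(1)$. So $x_{j_k}\to z$, and Lemma 4.3 gives $z\in K_i$, a contradiction.

Hence $z\in\Gamma$. The same reasoning then gives $x_{n_k}\to z$, contrary to $\chi_{n_k}>\varepsilon$. □

## 5 Counterexamples

Lemma 4.4 concerns curves of controlled length. The next lemma shows that, without this control, the same kind of sign condition allows a right-angle turn with almost no change of norm. The use of widely separated scales is in the spirit of Hundal [11] and Paszkiewicz [17].

**Lemma 5.1** *For every $\varepsilon\in(0,1)$ there are points $q_0,\dots,q_N$ in a Euclidean space, with $3\mid N$ and $q_{j+1}\ne q_j$, that have the following properties. Congruences are modulo 3.*

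(i) *$\langle q_{j+1}-q_j,q_l\rangle\ge0$ whenever $l\equiv j$ or $l\equiv j+1$.*

(ii) *$\|q_0\|=1$, $\|q_N\|\le1+\varepsilon$ and $q_N\perp q_0$.*

(iii) *If $j\equiv0$, then $q_{j+1}-q_j$ is orthogonal to $q_0$ and $q_N$.*

*Proof* For an integer $S\ge2$, put $\vartheta=\pi/(2S)$, $\rho=\cos^{-2}\vartheta$ and
$$b_s=\rho^s(\cos s\vartheta,\sin s\vartheta),\qquad0\le s\le S .$$
Fix $S$ so large that $\rho^S\le1+\varepsilon$. For $s<S$ and $s\le t\le S$,
$$\langle b_{s+1}-b_s,b_t\rangle=\rho^{s+t}\big(\rho\cos((t-s-1)\vartheta)-\cos((t-s)\vartheta)\big)>0 .$$
Let $c>0$ be the least of these numbers, and put $k=\sqrt{c/20}$.

Define sequences of period 3 in $\mathbb R^2$ by
$$\xi_0=(0,0),\quad\xi_1=(1,0),\quad\xi_2=(2,-1),\qquad\zeta_0=(0,1),\quad\zeta_1=(2,1),\quad\zeta_2=(-2,-3).$$
They satisfy
$$\langle\xi_{j+1}-\xi_j,\zeta_l\rangle=1\qquad\text{if }j\not\equiv0\text{ and }l\equiv j\text{ or }j+1.\tag{5.1}$$

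For a large integer $n$, put $n_s=n^{s+1}$, $N_0=0$, $N_{s+1}=N_s+3n_s$ and $N=N_S$. The point $q_l$ has planar components $m_l,\omega_l^0,\dots,\omega_l^{S-1}$, defined as follows. Put $m_0=b_0$ and, for $N_s\le j<N_{s+1}$,
$$m_{j+1}-m_j=\begin{cases}0,&j\equiv0,\\(b_{s+1}-b_s)/(2n_s),&j\not\equiv0.\end{cases}$$
The other components are
$$\omega_l^s=\frac1{\sqrt{n_s}}\begin{cases}5k^{-1}\zeta_l,&l<N_s,\\ k\,\xi_l,&N_s\le l\le N_{s+1},\\0,&l\ge N_{s+1}.\end{cases}$$
The last two cases agree at $l=N_{s+1}$. Consecutive points $q_l$ are distinct.

Let $j\equiv0$. Then $m_{j+1}=m_j$, and each $\omega^s_{j+1}-\omega_j^s$ is a nonnegative multiple of $(1,0)$. The first coordinate of $\omega^s_l$ is zero for $l\equiv0$ and nonnegative for $l\equiv1$. This proves (iii), and (i) for these $j$.

Now let $j\not\equiv0$, $N_s\le j<N_{s+1}$, and $l\equiv j$ or $j+1$. Consider the contributions of the components to $\langle q_{j+1}-q_j,q_l\rangle$. The components $\omega^t$ with $t<s$ contribute nothing. Those with $t>s$ contribute $O(1/(n\,n_s))$ in total, with a constant independent of $n,j,l$. For $m$ and $\omega^s$ there are two cases.

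- If $l\ge N_s$, then $m_l$ is a convex combination of $b_s,\dots,b_S$. So $m$ contributes at least $c/(2n_s)$, while $\omega^s$ contributes at least $-5k^2/n_s=-c/(4n_s)$.
- If $l<N_s$, then $m$ contributes at least $-4/n_s$, since $\|b_t\|\le2$ for all $t$. By (5.1), $\omega^s$ contributes $5/n_s$.

Thus (i) holds for large $n$. Finally, $q_N=(b_S,0,\dots,0)$ is orthogonal to $q_0$, and $\|q_0\|\ge1$. Divide all the points by $\|q_0\|$. □

**A coloured path.** Let $e_1,e_2,\dots$ be orthonormal. Let $V_1,V_2,\dots$ be finite-dimensional spaces of sufficiently large dimension, orthogonal to each other and to all the $e_r$. Together they span a separable Hilbert space $H'$.

Apply Lemma 5.1 with numbers $\varepsilon_r$ such that $\prod(1+\varepsilon_r)\le2$. By (i), the norm increases along each polygon. Place a scaled copy of the $r$th polygon in $\operatorname{span}\{e_r,e_{r+1}\}\oplus V_r$ by a linear isometry, so that it runs from a positive multiple of $e_r$ to a positive multiple of $e_{r+1}$. Choose the scales so that the first polygon starts at $e_1$ and each later one starts where its predecessor ends. Add the initial edge $[0,e_1]$, and renumber the vertices as $q_0=0$, $q_1=e_1$, $q_2,\dots$.

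Within each polygon, give colour 1 to the edges whose index in Lemma 5.1 is $\equiv0$. Give the edges of index $\equiv1,2$ the colours $2,3$ if $r$ is odd, and $4,5$ if $r$ is even. The initial edge gets colour 4. Adjacent edges have different colours, $\|q_j\|\le2$, and
$$\langle q_{j+1}-q_j,q\rangle\ge0\quad\text{for every point }q\text{ of an edge with the same colour as }[q_j,q_{j+1}].\tag{5.2}$$
Within one polygon, (5.2) is Lemma 5.1(i). Between different pieces the inner product is zero. Indeed, increments of colour 1 lie in $V_r$ by (iii), polygons of equal parity lie in orthogonal subspaces, and $e_1$ is orthogonal to the even polygons.

Let $q_{J_r}$ be the last vertex of polygon $r+1$. The vectors $q_{J_r}$ are mutually orthogonal, and all five colours occur before $q_{J_1}$. Put $d_j=(q_{j+1}-q_j)/\|q_{j+1}-q_j\|$.

**Loops on a sphere.** Let $H=H'\oplus H''$, where $H''$ is spanned by mutually orthogonal vectors $z_j^r,h_j^r$ ($r\ge1$, $0\le j\le J_r$) with
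$$\|z_j^r\|^2=\|q_{j+1}\|^2-\|q_j\|^2>0,\qquad\|h_j^r\|^2=9-\|q_{j+1}\|^2 .$$
The points $Y_j^r=q_j+z_j^r+h_j^r$ have norm 3. As $r\to\infty$, $Y_0^r\rightharpoonup0$ and $Y_1^r\rightharpoonup e_1$.

To *turn $f$ into $f'$*, for nonparallel vectors of equal norm, means to rotate their plane at constant speed through the angle between them during the time interval $[0,1]$. For $j<J_r$, join $Y_j^r$ to $Y_{j+1}^r$ by the arc that simultaneously turns
$$\langle q_j,d_j\rangle d_j+z_j^r\ \text{ into }\ \langle q_{j+1},d_j\rangle d_j,\qquad\text{and}\qquad h_j^r\ \text{ into }\ z_{j+1}^r+h_{j+1}^r.\tag{5.3}$$
The norms match, the two planes are orthogonal, and both angles are at most $\pi/2$. The $H'$-component of this arc moves monotonically along $[q_j,q_{j+1}]$. Give the arc the colour of that edge. Close the $r$th loop by an arc of colour 6 that turns $Y^r_{J_r}$ into the orthogonal vector $Y^r_0$.

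On each arc $y(\cdot)$ we have $\dot y=\Omega y$, where $\Omega$ is skew-adjoint, depends only on the arc, and has norm at most $\pi/2$. Consequently,
$$\langle\dot y,y\rangle=0,\qquad\langle\dot y,y'\rangle+\langle\dot y',y\rangle=0\quad\text{for points }y,y'\text{ of the same arc}.\tag{5.4}$$
We also have
$$\langle\dot y,y'\rangle\ge0\quad\text{for points }y,y'\text{ of different arcs with the same colour}.\tag{5.5}$$
For colours 1–5, the $H''$-components of two such arcs lie in orthogonal subspaces, because the arcs are nonadjacent or belong to different loops. So (5.2) applies. The arcs of colour 6 lie in mutually orthogonal planes.

**Theorem 5.2** *Let $\{\alpha_n\}$ be regular, and let $\{g_n\}$ be a nondecreasing sequence of positive integers with $\sup_n\alpha_ng_n^2=\infty$. Then there are data and parameters satisfying Assumption 3.1, and a schedule with gap bound $\{g_n\}$, for which Algorithm 3.2 does not converge weakly to $P_\Gamma0$. The spaces can be taken separable and $A_1,A_2$ monotone and Lipschitz.*

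*Proof* **The schedule.** Choose $D\ge1$ with $|\alpha_{n+1}^{-1}-\alpha_n^{-1}|\le D$ for all $n$. Since $\alpha_ng_n^2$ is unbounded and $\alpha_n\to0$, for each $r$ there are arbitrarily large indices $n_r$ such that
$$N_r=\lceil r\alpha_{n_r}^{-1/2}\rceil\qquad\text{and}\qquad P_r=10(J_r+1)N_r$$
satisfy $P_r\le\min\{g_{n_r},1/(4D\alpha_{n_r})\}$. Let $\mathcal B_r$ be a block of consecutive iterations starting at $n_r$, whose length is a multiple of $P_r$ between $1/(4D\alpha_{n_r})$ and $1/(2D\alpha_{n_r})$. Choose the $n_r$ successively, leaving at least one iteration between blocks. Then
$$\tfrac23\alpha_{n_r}\le\alpha_n\le2\alpha_{n_r}\quad(n\in\mathcal B_r),\qquad\sum_{n\in\mathcal B_r}\alpha_n\le1.\tag{5.6}$$

Outside the blocks, use all the constraints. In $\mathcal B_r$, define the sets $I_n$ and comparison points $y_n$ with period $P_r$ as follows.

- For the first nine tenths of a period, put $I_n=\{1\}$ and $y_{n+1}=y_n=Y_1^r$.
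- In the last tenth, let $y_n$ go once around the $r$th loop, advancing the arc parameter by $1/N_r$ per iteration. Put $I_n=\{1,c+1\}$ when the step from $y_n$ to $y_{n+1}$ lies on an arc of colour $c$.

Every loop contains all six colours. Since $P_r\le g_n$ on $\mathcal B_r$, the schedule has gap bound $\{g_n\}$. We have $\langle e_1,Y_1^r\rangle=1$ and $|\langle e_1,y_n\rangle|\le2$. So (5.6) gives
$$\sum_{n\in\mathcal B_r}\alpha_n\langle e_1,y_n\rangle\ge|\mathcal B_r|\,\alpha_{n_r}\Big(\frac9{10}\cdot\frac23-\frac4{10}\Big)\ge\frac1{20D}.\tag{5.7}$$

**The problem.** For $c=1,\dots,6$, let $G_c$ consist of $(0,0)$ and all pairs $(y,-16\dot y/N_r)$, where $r\ge1$ and $y$ lies on an arc of colour $c$ in the $r$th loop. By (5.4) and (5.5), Lemma 2.3 applies to $G_c$. It gives a firmly nonexpansive map $B_c$ with $B_c0=0$. Put $\tilde B_cx=B_c(x+e_1)$.

Take $\mathcal H_1=\mathcal H_2=\mathcal H_3=C_1=C_2=H$ and $\mathcal F_1=\mathcal F_2=I$. Put
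$$\Phi_1(x,x')=\langle\tilde B_1x,x'-x\rangle,\qquad A_1=\tilde B_2,$$
and let $\mathcal T_1$ be the flow of $\dot x=-\tilde B_3x$. Define $\Phi_2,A_2,\mathcal T_2$ in the same way from $\tilde B_4,\tilde B_5,\tilde B_6$. The maps $\tilde B_c$ are monotone and Lipschitz, so Assumption 3.1(a)–(c) holds, and
$$\Gamma=\{(z-e_1,z-e_1):B_1z=\dots=B_6z=0\}.$$
If $z$ is such a common zero, (2.1) gives $\langle\dot y,z\rangle\ge0$ on every arc. The loops are closed, so $\langle Y_1^r,z\rangle=\langle Y_0^r,z\rangle$. Letting $r\to\infty$ gives $\langle e_1,z\rangle=0$. Therefore $p=P_\Gamma0=(-e_1,-e_1)$.

Use no inertia, start at $x_0=x_1=p$, and take
$$\kappa=r_n=\lambda_1=\tfrac18,\qquad\eta_n=\beta_n=t_n=\mu=\tfrac12,\qquad\bar\mu=\tfrac34,\qquad\sigma_n=0 .$$
Operation 1 replaces both components by their mean. For large $n$, we have $\gamma_n=1/8$ and (3.2) holds.

**One iteration.** Translate both components by $e_1$, and let $\bar X_n$ be the mean of the translated components of $x_n$. Since $\|x_n-p\|\le\|p\|$ for all $n$, we have $\|\bar X_n\|\le1$. Let $n\in\mathcal B_r$, with $r$ large. After Step 1 and operation 1, both translated components equal
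$$X=(1-\alpha_n)\bar X_n+\alpha_ne_1 .$$
Suppose that $I_n=\{1,c+1\}$, and write $B=B_c$. The remaining operation changes one component from $X$ to a point $X^+$. According to its type, $X^+$ equals
$$X-\tfrac18BX^+,\qquad X-\tfrac18B\big(X-\tfrac18BX\big),\qquad\text{or}\qquad X-\int_0^{1/2}\big(\tfrac12-s\big)B(T(s)X)\,ds,$$
where $T$ is the flow of $-B$. Thus in all three cases
$$X^+=X-\int B\xi\,d\pi(\xi),$$
where $\pi$ is a positive measure of mass $1/8$, supported where $\|\xi-X\|\le\frac12\|BX\|$. Here monotonicity gives $\|X^+-X\|\le\frac18\|BX\|$ in the first case and $\|T(s)X-X\|\le s\|BX\|$ in the third.

Below, $C_*$ denotes absolute constants. On the support of $\pi$ we have $\|B\xi-BX\|\le\frac12\|BX\|$, so $\|X^+-X\|\ge\|BX\|/16$. Together with Lemma 4.1, this shows that $\|X^+-X\|$, $\|\xi-X\|$ and $\|B\xi\|$ are all at most $C_*\sqrt{R_n}$. Also,
$$\int\langle B\xi,X\rangle\,d\pi=\tfrac12\big(\|X\|^2-\|X^+\|^2+\|X^+-X\|^2\big)\le C_*R_n .$$
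Let $\dot y$ be the velocity of the current arc at $y_n$, and put $v=-16\dot y/N_r$. Since $\langle v,y_n\rangle=0$, inequality (2.1) reads
$$-\langle B\xi,y_n\rangle\ge\langle v-B\xi,\ \xi-B\xi\rangle .$$
Integrating, and using the preceding bounds, we obtain
$$\langle X^+-X,y_n\rangle\ge-\frac2{N_r}\langle\dot y,X\rangle-C_*\big(R_n+N_r^{-2}\big).$$
Now $\bar X_{n+1}=X+\frac12(X^+-X)$ and $\|y_{n+1}-y_n-\dot y/N_r\|\le C_*N_r^{-2}$. When we expand $\langle\bar X_{n+1},y_{n+1}\rangle$, the terms containing $\langle\dot y,X\rangle$ cancel. This leaves
$$\langle\bar X_{n+1},y_{n+1}\rangle\ge(1-\alpha_n)\langle\bar X_n,y_n\rangle+\alpha_n\langle e_1,y_n\rangle-C_*\big(R_n+N_r^{-2}\big).\tag{5.8}$$
If $I_n=\{1\}$, then $\bar X_{n+1}=X$ and $y_{n+1}=y_n$, so (5.8) holds as well.

**Conclusion.** Suppose that $x_n\rightharpoonup p$. Then $\chi_n\to0$ in (4.1), so $x_n\to p$ by Lemma 2.4. Hence $\bar X_n\to0$. Summing (4.1) and using (5.6) gives $\sum_{n\in\mathcal B_r}R_n\to0$. Moreover, $|\mathcal B_r|N_r^{-2}\le r^{-2}$. Summing (5.8) over $\mathcal B_r$ now gives
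$$\limsup_{r\to\infty}\sum_{n\in\mathcal B_r}\alpha_n\langle e_1,y_n\rangle\le0,$$
which contradicts (5.7). □

Theorems 4.5 and 5.2 together give the exact threshold.

**Corollary 5.3** *Let $\{\alpha_n\}$ be regular, and let $\{g_n\}$ be a nondecreasing sequence of positive integers. The following are equivalent.*

(i) *Algorithm 3.2 converges strongly to $P_\Gamma0$ for all data and remaining parameters satisfying Assumption 3.1, all starting points, and all schedules with gap bound $\{g_n\}$.*

(ii) *$\sup_n\alpha_ng_n^2<\infty$.*

*For $\alpha_n=(n+1)^{-\varrho}$ with $0<\varrho\le1$, the condition is $g_n=O(n^{\varrho/2})$.*

The same arcs can also be followed by metric projections alone. We need the following form of Hundal's rotation device [11]; see also [14].

**Lemma 5.4** *Let $f,f'$ be nonzero vectors of equal norm in a plane $\Pi$, at an angle in $(0,\pi/2]$, and let $\varepsilon>0$. There is a closed convex cone $K\subset\Pi\oplus\mathbb R$ containing $f'$ such that $\|(P_\Pi P_K)^nf-f'\|<\varepsilon$ for all large $n$.*

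*Proof* Divide the angle equally by rays $\ell_0\ni f,\ell_1,\dots,\ell_S\ni f'$. Put $f_0=f$ and $f_s=P_{\ell_s}f_{s-1}$. For large $S$, we have $\|f_S-f'\|<\varepsilon/2$. Let $u_s$ be the unit normal to $\ell_s$ in the direction of rotation. For numbers $\delta_1>\dots>\delta_S>0$, put
$$Q_s=\{(v,t):t+\delta_s\langle u_s,v\rangle\ge0\},\qquad K=\bigcap_{s=1}^SQ_s .$$
Then $f'\in K$.

Alternating projections onto $Q_s$ and $\Pi$, started at $f_{s-1}$, converge to $f_s$. They keep $v\in[f_{s-1},f_s]$ and $t\ge0$. Each point $x'=P_{Q_s}x$ in this process therefore lies in $Q_1\cap\dots\cap Q_s$. Raising its last coordinate by $\delta=\delta_{s+1}\|f\|$ puts it in $K$, where $\delta_{S+1}=0$. Since $K\subset Q_s$,
$$\|P_Kx-x'\|^2\le\|x-P_Kx\|^2-\|x-x'\|^2\le2\delta\|f\|+\delta^2 .$$
Choose $\delta_1,n_1,\delta_2,n_2,\dots$ in this order, with each $n_s$ large and each $\delta_{s+1}$ small. By nonexpansiveness we can arrange that
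$$\|(P_\Pi P_K)^{n_s}f_{s-1}-f_s\|<\frac{\varepsilon}{2S}\qquad(1\le s\le S).$$
The assertion follows for $n=\sum n_s$. It persists for larger $n$, because $f'\in K\cap\Pi$. □

**Theorem 5.5** *There are seven closed convex cones $D_1,\dots,D_7$ in a separable Hilbert space and a sequence $v_{n+1}=P_{D_{i(n)}}v_n$, in which each cone is used infinitely often, that does not converge weakly.*

*Proof* Change the arc of colour 6 in the $r$th loop so that it turns $Y^r_{J_r}$ into $Y_0^{r+1}$. The planes of these arcs are still mutually orthogonal, and all the arcs now form one infinite curve.

For each plane $\Pi$ turned by each arc, adjoin to $H$ a new orthogonal unit vector $e_\Pi$. Choose a cone $K_\Pi\subset\Pi\oplus\mathbb Re_\Pi$ for that turn by Lemma 5.4, with tolerances whose total sum is less than $1/4$. Let $\hat K_\Pi$ be the set of vectors whose component in $\Pi\oplus\mathbb Re_\Pi$ lies in $K_\Pi$. For $c\le6$, let $D_c$ be the intersection of the sets $\hat K_\Pi$ belonging to arcs of colour $c$. Put $D_7=H$.

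Start at the initial point of an arc of colour $c$. Project alternately onto the intersection of its own one or two sets $\hat K_\Pi$ and onto $H$. These projections act separately on the spaces $\Pi\oplus\mathbb Re_\Pi$. So they eventually reach the terminal point of the arc within the prescribed tolerance.

We claim that all these points lie in the sets $\hat K_{\Pi'}$ of every other arc of colour $c$. For $c=6$, this follows from orthogonality. For $c\le5$, consider the first turn in (5.3). Both local sets contain the ray $\mathbb R_+d_j$, so each projection does not increase the distance to any point of that ray. Hence the $d_j$-coordinate does not decrease, and the norm of the local component does not increase. The $H'$-component therefore stays in $[q_j,q_{j+1}]$. By (5.2), and by orthogonality in $H''$, the component in $\Pi'\oplus\mathbb Re_{\Pi'}$ is a nonnegative multiple of the terminal vector of the turn in $\Pi'$. It thus lies in $K_{\Pi'}$, which proves the claim.

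It follows that the projections just used coincide with $P_{D_c}$ and $P_{D_7}$. Concatenate these finite products along the curve, starting at $Y_0^1$. By nonexpansiveness, the resulting sequence passes within $1/4$ of each $Y_j^r$ in turn. Since $\langle Y_0^r,e_1\rangle=0$ and $\langle Y_1^r,e_1\rangle=1$ for all $r$, it does not converge weakly. □

## 6 Conclusion

The inertial method of [15], with the adjustments in Remark 3.4, does not need to process every constraint in every iteration. Under Assumption 3.1, it converges strongly for every schedule whose gap bound satisfies $\alpha_ng_n^2\to0$. For regular weights, boundedness of $\alpha_ng_n^2$ is necessary and sufficient for convergence over all problems and schedules. We have not determined the exact threshold for irregular weights. The construction behind the converse also shows that the Amemiya–Ando theorem fails for convex sets. We do not claim that seven is the least number of sets for which it fails.
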